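# UPLINK-DOWNLINK DUALITY GAP FOR ENERGY HARVESTING MIMO BROADCASTING WITH FINITE-CAPACITY BATTERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We examine whether uplink-downlink duality survives a finite battery. The battery of an energy harvesting multi-input multi-output (MIMO) broadcast transmitter is divided among the users of the dual uplink, who share the energy arrivals and the circuit power freely. For time-invariant channels with $n$ transmit antennas and any number of users, we prove that the worst-case ratio of the two offline sum-throughputs is $(1+o(1))\ln n/\ln\ln n$. We extend the bounds to priority weights, to time-varying channels with at most $S$ states, and to enlarged uplink batteries. For equal weights, $n\ge2$ and small $\epsilon$, the total uplink storage needed to bring the worst-case ratio down to $1+\epsilon$ is $\Theta(S\ln n/\sqrt\epsilon)$ times the downlink battery.

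***Index Terms*—** Energy harvesting, uplink-downlink duality, finite battery, MIMO broadcast channel, water-filling.

## 1. INTRODUCTION

Uplink-downlink duality is a basic tool for Gaussian broadcast channels (BCs). It expresses the BC capacity region as a union of dual multi-access channel (MAC) regions, taken over all divisions of the power budget [1, 2]. For energy harvesting transmitters with finite batteries, optimal broadcast policies were derived in [3] for a single antenna. Nan, Chen and Wang [4] treated time-varying MIMO channels with non-ideal circuit power. Energy harvesting MACs were studied without energy transfer between users in [5], and with such transfer in [6, 7].

In [4], duality is applied within each epoch, so all the dual users draw on one common battery. In an actual uplink, each user has its own battery. An energy arrival can be divided anew each time, but storage capacity is divided only once. It is then natural to ask how much throughput the best division loses, and how much extra storage repairs the loss. The closest result known to us is due to Cadambe and Jafar [8]. For single-antenna fading networks with finitely many code rates and peak-power constraints, they showed that the union of the dual MAC stability regions is strictly smaller than the BC stability region. We know of no earlier work that determines the worst-case loss for batteries.

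In this paper, we answer both questions for offline scheduling. The loss can approach the number of users $K$. However, it also obeys a bound that is free of $K$, the channel gains and the energy arrivals. For sum-throughput over time-invariant channels, the worst case is asymptotic to $\ln n/\ln\ln n$, with leading constant one. For sum-throughput with $n\ge2$, the worst-case excess over one decays as the inverse square of the uplink storage once that storage is large. Hence, when $K$ is unrestricted, no fixed enlargement restores exact duality, even with two antennas.

Section 2 sets up the two systems. Section 3 derives the matching upper and lower bounds. Section 4 gives examples, and Section 5 concludes.

## 2. MODELING PRELIMINARIES

A transmitter with $n$ antennas serves $K$ users with $N_r$ antennas each, in unit-variance complex Gaussian noise. A channel state is a nonzero tuple $\mathcal H=\{H_1,\dots,H_K\}$ with $H_k\in\mathbb C^{N_r\times n}$. Users are indexed so that their weights satisfy $W\ge w_1\ge\dots\ge w_K\ge1$, and $w_{K+1}:=0$. Thus $W=1$ corresponds to sum-throughput. Rates are in nats, and $|\cdot|$ denotes the determinant of a matrix.

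### 2.1. Duality Within One Epoch

For uplink covariances $Q=(Q_1,\dots,Q_K)$, write $\operatorname{tr}Q:=\sum_k\operatorname{tr}Q_k$. The largest weighted sum-rate of the dual MAC with these covariances is

$$f(Q):=\sum_{k=1}^K(w_k-w_{k+1})\ln\Big|I+\sum_{u\le k}H_u^\dagger Q_uH_u\Big|.$$

This function is concave and nondecreasing, and $f(0)=0$. Since no user can exceed its single-user rate,

$$f(Q)\le\sum_k w_k\ln|I+H_k^\dagger Q_kH_k|.\tag{1}$$

By duality ([1] and [4, Lemma 1]), the largest weighted sum-rate of the BC with transmit-power $P$ is the concave function

$$R(P):=\max_{\operatorname{tr}Q=P}f(Q).$$

We write $f(Q;\mathcal H)$ and $R(P;\mathcal H)$ when the state matters.

### 2.2. Downlink and Uplink Batteries

Epoch $i=1,\dots,N$ has length $L_i$ and state $\mathcal H_i$. It starts with an energy arrival $E_i\in[0,E_{\max}]$, where $E_1>0$. All these quantities are known in advance. A battery of capacity $C$ that is charged with amounts $A_i\ge0$ can supply energies $\Psi_i$ if

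$$\Psi_i\le\sum_{j\le i}A_j-\sum_{j<i}\Psi_j\le C,\quad\forall i.\tag{2}$$

The downlink is on for a time $l_i\le L_i$ and spends $\Psi_i=(P_i+\alpha)l_i$, where $\alpha\ge0$ is the circuit power. Let $T_{\rm BC}$ be the supremum of $\sum_il_iR(P_i;\mathcal H_i)$ subject to (2), with $C=E_{\max}$ and $A_i\le E_i$. This is the value computed in [4], since energy that would overflow can be spent earlier at no loss.

The uplink has total storage $bE_{\max}$, where $b\ge1$. It first picks battery capacities $\beta_kE_{\max}$, with $\beta_k\ge0$ and $\sum_k\beta_k=b$. For each epoch it then picks:

- an on-time $l_i\le L_i$ and covariances $Q_i$;
- charges $A_{i,k}\ge0$ with $\sum_kA_{i,k}\le E_i$;
- circuit-power shares $\alpha_{i,k}\ge0$ with $\sum_k\alpha_{i,k}=\alpha$.

User $k$ spends $\Psi_{i,k}=(\operatorname{tr}Q_{i,k}+\alpha_{i,k})l_i$, subject to (2) for its own battery. Let $T_{\rm MAC}$ be the supremum of $\sum_il_if(Q_i;\mathcal H_i)$ over all these choices, including $\beta$.

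### 2.3. Duality Gap

For $b=1$, summing (2) over the users gives $T_{\rm MAC}\le T_{\rm BC}$, and duality would mean equality. For fixed $n,W,S,b$ and $\alpha$, define

$$G:=\sup\frac{T_{\rm BC}}{T_{\rm MAC}},\qquad x:=\frac{S\ln(nW)}{b}.$$

The supremum is over $K$, $N_r$, the weights, $E_{\max}$, the epochs, the arrivals, and all channel sequences with at most $S$ distinct states. A time-invariant channel has $S=1$.

## 3. DUALITY WITH FINITE-CAPACITY BATTERIES

### 3.1. Conversion of Downlink Policies

We first remove the time dynamics from the upper bounds.

**Lemma 1** *Let $\beta\ge0$ with $\sum_k\beta_k=b$. Suppose that for every state and every $P>0$ there is a $Q$ with $\operatorname{tr}Q\le P$, $\operatorname{tr}Q_k\le\beta_kP$ for all $k$, and $f(Q)\ge R(P)/\Lambda$. Then $T_{\rm BC}\le\Lambda T_{\rm MAC}$ for all arrivals and all $\alpha\ge0$.*

*Proof:* Take any downlink policy, with $l_i=0$ whenever $P_i=0$. Since $b\ge1$, we can enlarge the covariances given for $P_i$ until $\operatorname{tr}Q_{i,k}=y_{i,k}P_i$, where $0\le y_{i,k}\le\beta_k$ and $\sum_ky_{i,k}=1$. Keep $l_i$ and set $\alpha_{i,k}=y_{i,k}\alpha$. Then $\Psi_{i,k}=y_{i,k}\Psi_i$, and the uplink earns at least $1/\Lambda$ of the downlink throughput.

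It remains to charge the batteries. Let the downlink use its energy in first-in first-out order. For $j\le i$, let $e_{ji}$ be the energy stored in epoch $j$ and spent in epoch $i$. Set $A_{j,k}:=\sum_{i\ge j}e_{ji}y_{i,k}$, so that $\sum_kA_{j,k}\le A_j$. At the start of epoch $m$, battery $k$ holds

$$\sum_{j\le m\le i}e_{ji}y_{i,k}\le\beta_k\sum_{j\le m\le i}e_{ji}\le\beta_kE_{\max}.$$

The terms with $i=m$ on the left add up to $\Psi_{m,k}$. Hence (2) holds for every user. ∎

With unlimited batteries, the same charging rule reproduces every downlink policy. The gap is therefore caused by finite storage alone.

Call $Q$ a *profile* if $\operatorname{tr}Q=1$, and put $\phi_Q(P):=f(PQ)$. Let $0<s\le1$. Suppose each state has a list of at most $J$ profiles such that, for every $P>0$, some listed profile satisfies $\phi_Q(sP)\ge R(P)/\Lambda$. Choose $\beta_k\ge s\sum_Q\operatorname{tr}Q_k$, where the sum runs over all the lists. Lemma 1 then gives

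$$T_{\rm BC}\le\Lambda T_{\rm MAC}\quad\text{whenever } b\ge sSJ.\tag{3}$$

These battery capacities do not depend on the arrivals or on the order of the states.

### 3.2. Battery Allocation

To build short lists, fix a state and let $g:=\max_kw_k\|H_k\|^2$, with $\|\cdot\|$ the spectral norm. Define $D(P):=PR'(P)$. In the terminology of [4], this is the sum-power divided by the generalized water-level.

**Lemma 2** *The function $R$ is continuously differentiable on $(0,\infty)$, and $R'\le g$. The function $D$ is nondecreasing, with $D(0^+)=0$ and $D<nW$. A profile $Q$ that is optimal at $P_0$ satisfies*

$$\phi_Q(P)\ge R(P_0)+D(P_0)\ln(P/P_0),\quad\forall P>0.\tag{4}$$

*Moreover, some single-beam profile satisfies $\phi_Q(P)\ge\ln(1+gP)$ for all $P$.*

*Proof:* Diagonalizing the matrices in $f$ gives $\phi_Q(P)=\sum_jc_j\ln(1+\lambda_jP)$, with $c_j,\lambda_j\ge0$ and $\sum_jc_j\le nW$. Thus $\phi_Q$ is concave in $P$ and convex in $\ln P$, and $P\phi_Q'(P)<nW$. The maximum $R=\max_Q\phi_Q$ is then also convex in $\ln P$.

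At each $P>0$, the concave function $R$ is touched from below by a smooth $\phi_Q$. It is therefore differentiable there, with $R'=\phi_Q'$, and concavity makes $R'$ continuous. This proves (4), the monotonicity of $D$, and $D<nW$.

By (1), $R(P)\le gP$, so $R'\le g$ and $D(0^+)=0$. Finally, the strongest eigenmode of a user attaining $g$ yields $w_k\ln(1+gP/w_k)\ge\ln(1+gP)$. ∎

Averaging solutions from geometrically spaced scales is a familiar way to obtain logarithmic guarantees in simultaneous optimization; cf. [9]. Here we can do better. A profile that receives only a fraction $1/\gamma$ of the power stays within a factor $\gamma$ of the optimum until $D$ has grown by a factor $\gamma$.

**Lemma 3** *Let $\gamma>1$, $0<d\le1$, and $J:=1+\lceil\ln(nW/d)/\ln\gamma\rceil$. If $b\gamma\ge SJ$, then $G\le\gamma+d$.*

*Proof:* For each value $d\gamma^j$, $j=0,1,\dots$, that $D$ attains, choose $P_j$ with $D(P_j)=d\gamma^j$. Let $\phi_j$ correspond to a profile that is optimal at $P_j$. List these profiles together with the single-beam profile. Since $D<nW$, the list has at most $J$ members. We verify the hypothesis of (3) with $s=1/\gamma$.

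If $D(P)\le d$, then for all $0<p\le P$,

$$R'(p)\le\min\{g,d/p\}\le\frac{(\gamma+d)g}{\gamma+gp}.$$

Integration gives $R(P)\le(\gamma+d)\ln(1+gP/\gamma)$, so the single beam suffices.

Otherwise $d\gamma^j<D(P)\le d\gamma^{j+1}$ for some $j\ge0$. Then $P_j$ exists and $P_j<P$. If $P\le\gamma P_j$, concavity of $\phi_j$ and $R$ gives

$$\gamma\phi_j(P/\gamma)\ge(P/P_j)R(P_j)\ge R(P).$$

If $P>\gamma P_j$, then by Lemma 2,

$$\begin{aligned}R(P)&\le R(\gamma P_j)+D(P)\ln\frac{P}{\gamma P_j}\\&\le\gamma\Big[R(P_j)+D(P_j)\ln\frac{P}{\gamma P_j}\Big]\le\gamma\phi_j(P/\gamma).\qquad∎\end{aligned}$$

For given channels, circuit power can shorten the list. When $\alpha>0$, an optimal downlink policy never transmits below $P_{ee}:=\arg\max_PR(P)/(P+\alpha)$ [4, Lemma 2]. Let $d_{ee}$ be the smallest value of $D(P_{ee})$ over the states. Starting each list at $P_0=P_{ee}$ and omitting the beam, the same proof gives $T_{\rm BC}\le\gamma T_{\rm MAC}$ whenever $b\gamma\ge S\lceil\ln(nW/d_{ee})/\ln\gamma\rceil$.

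### 3.3. Worst-Case Throughput Loss

For the converse we need arrivals that defeat every choice of $\beta$. Fix a state. A *test* consists of a power $P>0$, a rate $0<r\le R(P)$, a price $\theta\ge0$, and an affine function $U(\beta)$ such that

$$f(Q)\le rU(\beta)+\theta(\operatorname{tr}Q-P)\tag{5}$$

for every $\beta\ge0$ and every $Q$ with $\operatorname{tr}Q_k\le\beta_kP$ for all $k$.

**Lemma 4** *Suppose a state has tests $(P_\nu,r_\nu,\theta_\nu,U_\nu)$, $\nu=1,\dots,V$, with $\frac1V\sum_\nu U_\nu(\beta)\le B_0+B_1\sum_k\beta_k$ for all $\beta\ge0$. Then, for every $S$ and every $\alpha\ge0$,*

$$1/G\le B_0+B_1b/S.$$

*Proof:* Take $S$ disjoint copies of the users. In the $s$th state, only the $s$th copy has nonzero channels. Since prices are nonnegative, (5) remains valid if power is wasted on other copies. We obtain $SV$ tests whose functions $U_\nu$ average to at most $B_0+B_1b/S$.

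For each of these tests, create $N_\nu$ epochs with the corresponding state, length $E_{\max}/P_\nu$, and arrival $E_{\max}$. Order all epochs by nonincreasing price.

Consider any uplink policy. Let $Z_i$ be the energy radiated in an epoch $i$ of type $\nu$. By (2), $\bar Q:=l_iQ_i/L_i$ satisfies $\operatorname{tr}\bar Q_k\le\beta_kP_\nu$. Concavity and (5) give

$$l_if(Q_i)\le L_if(\bar Q)\le L_ir_\nu U_\nu(\beta)+\theta_\nu(Z_i-E_{\max}).$$

Energy causality makes every partial sum of $Z_i-E_{\max}$ nonpositive. Summation by parts then shows that the price terms have a nonpositive total. With $t_\nu:=N_\nu E_{\max}r_\nu/P_\nu$, we get

$$T_{\rm MAC}\le\max_\beta\sum_\nu t_\nu U_\nu(\beta).$$

If $\alpha=0$, the downlink earns at least $\sum_\nu t_\nu$ by spending each arrival in its own epoch. Take $N_\nu=\lceil tP_\nu/r_\nu\rceil$ and let $t\to\infty$. The $t_\nu$ become asymptotically equal. Since $\beta$ ranges over a compact set, the claim follows.

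If $\alpha>0$, multiply the channel matrices by $\sqrt\tau$ and the epoch lengths by $\tau$. The tests now have powers $P_\nu/\tau$ and prices $\tau\theta_\nu$, so the uplink bound is multiplied by $\tau$. The downlink can transmit at $P_\nu/\tau$ for a fraction $P_\nu/(P_\nu+\tau\alpha)$ of each epoch. Letting $\tau\to0$ gives the same ratio. ∎

We now construct tests. Let $q\ge2$ and $J\ge1$ be integers with $q^{J-1}\le nW$, and let $\sigma>0$. For $j=0,\dots,J-1$, form a group of $n_j:=\min\{n,q^j\}$ single-antenna users, each of weight $q^j/n_j\in[1,W]$. Their channels are $n_j$ distinct coordinate vectors multiplied by $\sqrt{n_j}\,q^{-j}$. With total power $p$, group $j$ alone attains exactly $q^j\ln(1+pq^{-2j})$.

Test $j$ uses $P=\sigma q^{2j}$, $r=q^j\ln(1+\sigma)$ and $\theta=0$. Let $b_i$ be the sum of $\beta_k$ over group $i$. By (1) and concavity,

$$f(Q)\le\sum_iq^i\ln\big(1+\sigma b_iq^{2(j-i)}\big).$$

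For $i\ge j$, use $\ln(1+y)\le y$. For $i<j$, the logarithm is at most $\sigma b_i+2(j-i)\ln q$. Since $\sum_{h\ge1}hq^{-h}=q/(q-1)^2$, inequality (5) holds with

$$U_j(\beta)=\frac1{\ln(1+\sigma)}\Big[\sigma\sum_ib_iq^{-|i-j|}+\frac{2q\ln q}{(q-1)^2}\Big].$$

Averaging over $j$ and applying Lemma 4 yields

$$\frac1G\le\frac1{\ln(1+\sigma)}\Big[\sigma\,\frac{q+1}{q-1}\,\frac b{SJ}+\frac{2q\ln q}{(q-1)^2}\Big].\tag{6}$$

Together with Lemma 3, this gives our first main result.

**Theorem 1** *For all $\alpha\ge0$ and $n,W,S,b\ge1$, as $x=S\ln(nW)/b\to\infty$,*

$$\max\Big\{\frac Sb,\ (1-o(1))\frac x{\ln x}\Big\}\le G\le(1+o(1))\frac x{\ln x}+\frac{2S}b,$$

*where the $o(1)$ terms depend only on $x$. In particular, for sum-throughput over time-invariant channels with equal total storage ($W=S=b=1$),*

$$G=(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*The lower bounds hold already with single-antenna users.*

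*Proof:* Let $\gamma_0>1$ solve $\gamma_0\ln\gamma_0=x$, so that $\gamma_0\sim x/\ln x$. In Lemma 3 take $d=1$ and $\gamma=\gamma_0+2S/b$. Then $SJ/b\le2S/b+x/\ln\gamma\le\gamma$, and the upper bound follows.

In (6), take $J=1$, let $q\to\infty$, and then let $\sigma\to0$. This gives $G\ge S/b$. Next take

$$q=\lceil x\ln x\rceil,\quad\sigma=(\ln x)^{-1/2},\quad J=1+\lfloor\ln(nW)/\ln q\rfloor.$$

Then $b/(SJ)\le(\ln q)/x$. Hence (6) gives $1/G\le(1+o(1))(\ln x)/x+O(\sqrt{\ln x}/x)$. ∎

The same construction settles the case in which only the number of users is fixed.

**Corollary 1** *For $K$ users and $1\le b\le K$, the supremum of $T_{\rm BC}/T_{\rm MAC}$ is $K/b$. It is approached in each of three classes: $n=S=1$ with $W$ unrestricted; $W=S=1$ with $n,N_r$ unrestricted; and $n=W=1$ with $S=K$.*

*Proof:* For the upper bound, apply Lemma 1 with $\beta_k=b/K$ and with the optimal covariances scaled by $b/K$. For the lower bound, use the instances behind (6) with $SJ=K$, let $q\to\infty$, and then let $\sigma\to0$. In the first class, take $W=q^{K-1}$. In the second, take $n=N_r=q^{K-1}$ and stack each group's channels into one user, padding with zero rows. This leaves the rate function of each group unchanged. In the third, take $J=1$. ∎

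### 3.4. Storage Required to Restore Duality

We next consider large $b$, with $W=1$ and $n\ge2$. The upper bound rests on a short list of profiles that is nearly optimal at every power.

**Lemma 5** *Let $W=1$, $n\ge2$ and $0<\epsilon\le1/2$. Every state has a list of at most $C_0\ln n/\sqrt\epsilon$ profiles such that, for each $P>0$, some listed profile satisfies $\phi_Q(P)\ge(1-\epsilon)R(P)$. The constant $C_0$ is absolute.*

*Proof:* We use a standard tangent approximation; cf. [10, 11]. Let $F$ be a continuously differentiable pointwise maximum of differentiable convex functions on an open interval. Consider a compact subinterval of length at most $\ell$ on which $F'$ increases by at most $\mu$. Then

$$m=\lceil\sqrt{\ell\mu/\delta}\,\rceil\tag{7}$$

of the functions suffice to approximate $F$ within $\delta$ there. Indeed, cut the subinterval into $m$ pieces on each of which $z/\ell+F'(z)/\mu$ grows by at most $2/m$. On each piece, the product of the increments of $z$ and $F'$ is at most $\ell\mu/m^2\le\delta$. This product bounds the error of the tangent at the left endpoint, and the function touching $F$ there lies above that tangent.

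Rescale $P$ so that $g=1$. Represent a profile by $X=\sum_kH_k^\dagger Q_kH_k$, with eigenvalues $\lambda_i$. Then $\phi_X(P)=\ln|I+PX|$ and $\operatorname{tr}X\le1$. We cover all powers by four ranges.

*(i) $P\le1$.* For $P\le\epsilon$ the single beam suffices, as $\ln(1+P)\ge(1-\epsilon)P\ge(1-\epsilon)R(P)$. On $[\epsilon,1]$, the functions

$$\frac{\phi_X(P)}P=\sum_i\int_0^{\lambda_i}\frac{dt}{1+tP}$$

are convex, with slopes in $[-1/2,0]$. Their maximum is at least $\ln2>1/2$. By (7) with $\delta=\epsilon/2$, a further $\lceil\epsilon^{-1/2}\rceil$ profiles suffice.

*(ii) $P\ge1$ and $R(P)\le n^5$.* We have $R(1)\ge\ln2$. A profile optimal at $P=1$ gives $D(1)=\sum_i\lambda_i/(1+\lambda_i)\ge R(1)/2$. Thus the product $RD$ lies in $[1/5,n^6]$ throughout this range.

Cut the range into at most $\lceil\log_2(5n^6)\rceil$ pieces on which $RD$ at most doubles. Then $R$ and $D$ also at most double on each piece. If a piece has initial values $R_0$ and $D_0$, its length in $z=\ln P$ is at most $R_0/D_0$. Apply (7) to $R$ as a function of $z$, with $\mu=D_0$ and $\delta=\epsilon R_0$. Each piece needs at most $\lceil\epsilon^{-1/2}\rceil$ profiles.

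*(iii) $R(P)\ge n/\epsilon$.* Restrict all matrices to the span of their ranges. Let $\bar X$ maximize $|X|$ over the convex set of profiles, as in D-optimal design [12]. First-order optimality gives $\operatorname{tr}(\bar X^{-1}X)\le n$ for every $X$. By concavity,

$$\phi_X(P)-\phi_{\bar X}(P)\le\operatorname{tr}\big[(I+P\bar X)^{-1}PX\big]\le n\le\epsilon R(P).$$

So the single profile $\bar X$ suffices.

*(iv) $n^5\le R(P)\le n/\epsilon$.* This range is empty unless $\epsilon\le n^{-4}$. Expand $|I+PX|=\sum_{i=0}^nc_i(X)P^i$, where $c_i(X)\ge0$, and let $c_i^*:=\max_Xc_i(X)$. The nonzero monomials $c_i^*P^i$ are straight lines in log-log coordinates. Hence the range splits into at most $n+1$ intervals $[P_-,P_+]$, on each of which one monomial $c_j^*P^j$ is the largest.

On such an interval put $F_X:=|I+PX|/(c_j^*P^j)$. Then $F:=\max_XF_X=e^{R(P)}/(c_j^*P^j)\ge1$. By maximality of the $j$th monomial at the two endpoints, the $i$th term of $F_X$ is at most $P/P_+$ for $i>j$, and at most $P_-/P$ for $i<j$.

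Split the interval at $\sqrt{P_-P_+}$. Use the variable $z=P_-/P$ on the left part and $z=P/P_+$ on the right part. In both cases $0<z\le1$. Each term with $i\ne j$ is a nonnegative multiple of $z^{\pm(i-j)}$, and its value is at most $z$. Therefore $F_X$ is convex in $z$, and $|dF_X/dz|\le\sum_i|i-j|\le n^2$.

Apply (7) with $\ell=1$, $\mu=2n^2$ and $\delta=\epsilon n^4/2\le1/2$. Over all the parts, we use at most

$$2(n+1)\big\lceil2/(n\sqrt\epsilon)\big\rceil\le12/\sqrt\epsilon$$

profiles. At each $P$ one of them has $F_X\ge(1-\delta)F$. Thus $\phi_X(P)\ge R(P)-2\delta\ge(1-\epsilon)R(P)$. ∎

The next lemma shows that arbitrary uplink policies cannot improve the order of the resulting storage.

**Lemma 6** *Let $W=1$, $n\ge2$ and $m:=\lceil3312/x\rceil$. Then $G-1\ge1/(12420\,m^2)$, already with single-antenna users.*

*Proof:* We build a two-antenna block whose preferred users change with the power, and then repeat it at many gain levels.

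*Step 1: one block.* Let $\mathcal V:=\{2+i/m:i=1,\dots,m\}$, $a(v):=15-v^2/2$ and $\kappa:=1/(30m^2)$. A block of gain $h$ contains, for each $v\in\mathcal V$, a pair of users with channels $\sqrt h\,[\sqrt{a(v)},\pm\sqrt v]$. Each channel has squared norm at most $15h$. Let $y_v/h$ be the total power of pair $v$, and let $y:=\sum_vy_v$. By Hadamard's inequality, the block's rate $\rho$ satisfies

$$\rho\le\ln\Big(1+\sum_vy_va(v)\Big)+\ln\Big(1+\sum_vy_vv\Big),\tag{8}$$

with equality if each pair divides its power equally.

For $u\in\mathcal V$, define

$$\eta_u:=\frac{u-1}{15-3u^2/2},\qquad z_u:=1+\eta_ua(u)=u(1+\eta_uu).$$

Then $1/9\le\eta_u\le4/3$ and $22/9\le z_u\le15$. Dividing power $\eta_u/h$ equally within pair $u$ gives the rate $\rho_u:=\ln z_u+\ln(z_u/u)\ge\ln(242/81)>1$.

Bound the two logarithms in (8) by their tangents at this allocation. Since $a(v)+uv=15+u^2/2-(v-u)^2/2$, we obtain

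$$\rho\le\rho_u+\vartheta_u(y-\eta_u)-\frac1{2z_u}\sum_vy_v(v-u)^2,$$

where $\vartheta_u:=(15+u^2/2)/z_u\ge17/15$. The subtracted term is at least $\kappa(y-y_u)$. Hence

$$\rho\le\rho_u+(\vartheta_u-\kappa)(y-\eta_u)-\kappa(\eta_u-y_u).\tag{9}$$

*Step 2: many levels.* Let $J\ge1$ be the largest integer with $2^{J+1}-2\le n$. Then $n\le2^{J+2}-3$, which implies $J\ge(\ln n)/2$. Level $j=0,\dots,J-1$ consists of $2^j$ blocks of gain $h_j:=16^{-j}$. Different blocks use disjoint antenna pairs, so their rates add.

For each $(j,u)$, set $\theta:=h_j(\vartheta_u-\kappa)\ge h_j$ and define a reference allocation as follows. Each block of level $j$ divides power $\eta_u/h_j$ equally within pair $u$. Every other block maximizes its rate minus $\theta$ times its power. Let $P$ and $r$ be the total power and total rate of this allocation.

Blocks of level $i>j$ stay off, since $15h_i<\theta$. An active block of level $i<j$ uses a power $p$ with $\theta p=D(p)<2$, by Lemma 2 applied to that block. Thus every block of level $i\le j$ uses power at most $2/h_j$. Its rate is then at most $2\ln(1+15\cdot16^{j-i})\le2(j-i+1)\ln16$. Summing over blocks, and using $8\ln16<23$,

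$$h_jP\le4\cdot2^j,\qquad2^j\le r\le23\cdot2^j.\tag{10}$$

*Step 3: the tests.* Let $b_{j,u}$ be the sum of $\beta_k$ over the pairs $u$ in all blocks of level $j$. Consider any $Q$ with $\operatorname{tr}Q_k\le\beta_kP$. Apply (9) to the blocks of level $j$, and the maximizing property to all other blocks. With (10), this gives

$$\begin{aligned}f(Q)-\theta(\operatorname{tr}Q-P)&\le r-\kappa\,(2^j\eta_u-h_jPb_{j,u})\\&\le r\,\big[1-\kappa/207+4\kappa b_{j,u}\big].\end{aligned}$$

These are $Jm$ tests, and $\sum_{j,u}b_{j,u}=\sum_k\beta_k$. By Lemma 4,

$$\frac1G\le1-\kappa\Big(\frac1{207}-\frac{4b}{SJm}\Big)\le1-\kappa\Big(\frac1{207}-\frac8{xm}\Big)\le1-\frac\kappa{414}.$$

The claim follows from $G-1\ge1-1/G$. ∎

Lemmas 5 and 6 lead to our second main result.

**Theorem 2** *There are absolute constants $C_1,C_2>0$ with the following property. For $W=1$, $n\ge2$, $S\ge1$, $\alpha\ge0$ and $b\ge\max\{1,S\ln n\}$,*

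$$C_1\Big(\frac{S\ln n}b\Big)^2\le G-1\le C_2\Big(\frac{S\ln n}b\Big)^2.$$

*Consequently, for $W=1$, $n\ge2$ and $\epsilon$ below an absolute constant, the storage factor needed for $G\le1+\epsilon$ is $b=\Theta(S\ln n/\sqrt\epsilon)$.*

*Proof:* Here $x\le1$, so $m\le3313/x$ in Lemma 6. This gives the lower bound.

For the upper bound, put $\epsilon'=(C_0x)^2$. If $\epsilon'\le1/2$, then Lemma 5 and (3) with $s=1$ give $G\le1/(1-\epsilon')\le1+2C_0^2x^2$. Otherwise use Lemma 3 with $\gamma=4$ and $d=1$. It applies because $SJ/b\le2/\ln2+1/\ln4<4$. It gives $G-1\le4\le8C_0^2x^2$.

The last statement follows from the two bounds, since $G$ is nonincreasing in $b$. ∎

## 4. NUMERICAL EXAMPLES

All examples use equal weights and time-invariant channels. First let $\alpha=0$, $n=K=2$, $H_1=[1,0]$, $H_2=[0,1/2]$ and $E_{\max}=1$ Joule. Two epochs of lengths $1/3$ and $1/11$ seconds each start with an arrival of one Joule. The optimal user powers are $(3,0)$ and $(7,4)$ Watts, at water-levels $4$ and $8$. Since the level rises just when the battery is empty, this policy is optimal even with unlimited storage. It is unique by strict concavity. The uplink therefore matches the downlink exactly when $\beta_1\ge1$ and $\beta_2\ge4/11$, which requires $b\ge15/11$.

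For $\alpha=0$ and $b=1$, such a failure is generic. Take single-antenna users whose channels are not all parallel, with a unique strongest user. At small $P$, the only optimal allocation serves that user alone. At large $P$, serving one user is suboptimal. Two epochs of lengths $E_{\max}/P$ at these powers, each with a full arrival, require that user's $\beta_k$ both to equal one and to be less than one. Hence $T_{\rm MAC}<T_{\rm BC}$.

For $b=1$, Lemma 3 with $d=1$ gives the following bounds for any number of users and any circuit power.

| Transmit antennas | $\gamma$ | Bound on $G$ |
|---|---|---|
| $n\le9$ | 3 | 4 |
| $n\le64$ | 4 | 5 |
| $n\le625$ | 5 | 6 |

Finally, suppose the users have single antennas and mutually orthogonal channels. Water-filling gives the $k$th strongest user at most $1/k$ of the power. By Lemma 1, $b=1+\frac12+\dots+\frac1n$ then guarantees $T_{\rm MAC}\ge T_{\rm BC}$. Theorem 2 shows that no such finite factor exists for general channels and unrestricted $K$, even when $n=2$.

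## 5. CONCLUSIONS

Uplink-downlink duality fails when a finite battery has to be divided among the users. For offline sum-throughput over time-invariant channels, the worst-case loss factor is asymptotic to $\ln n/\ln\ln n$. For equal weights, $n\ge2$ and at most $S$ channel states, a storage factor of order $S\ln n/\sqrt\epsilon$ is necessary and sufficient to reduce it to $1+\epsilon$ for small $\epsilon$. We have not optimized the constants in Theorem 2. For unequal weights, Lemma 3 shows that the loss also vanishes as $b\to\infty$, but we have not determined the exact rate.
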